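# Generalized Minimax Regret with Interval Costs: the Exact Approximation Threshold of Linear Programming under Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimization problem whose cost vector lies in one of $K$ boxes, the likelihoods of the boxes being described by a capacity $\mu$ with a nonempty credal set. For the generalized minimax regret criterion, Vu, Afifi, Lefèvre and Pichon obtained a 2-approximation when $\mu$ is additive. For linear programming problems, we determine the best ratio for every fixed $\mu$. A ratio $\tau(\mu)$ is achieved in polynomial time, and no deterministic polynomial-time algorithm achieves a smaller one unless NP = RP. This threshold equals 2 exactly when the credal set is a singleton, and its largest value is $3-1/K$. When $K$ is part of the input and $\mu$ is 2-monotone, the best constant ratio is 3, under the same assumption. We also obtain the ratio $3/2$ for the selection problem with additive $\mu$ and any $K$, and $2+\varepsilon$ for shortest paths in acyclic graphs with any $\mu$ and fixed $K$.

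**Keywords:** Minimax regret · Belief functions · Capacities · Linear programming · Hardness of approximation.

## 1 Introduction

When costs are only known to lie in a box, i.e., a Cartesian product of intervals, minimizing the maximum regret is usually hard. The standard remedy is to optimize for the midpoint scenario, which loses a factor of at most 2. Kasperski and Zieliński [11] proved this for combinatorial problems, and Conde [7] for all compact feasible sets.

Vu, Afifi, Lefèvre and Pichon [20] carried this guarantee over to Yager's generalized minimax regret criterion [21], for belief functions whose focal sets are boxes [20, Proposition 2]. In their model the costs are imprecise, but the probability of each box is known exactly. They also solved linear programming problems in the opposite situation, where the scenarios are points and their probabilities are only bounded by a 2-monotone capacity [20, Proposition 3]. Neither result applies when both the costs and the probabilities are imprecise. This already happens when a focal set is a union of two boxes.

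The known lower bounds are far from 2. For linear programming with one box, evaluating the maximum regret is strongly NP-hard [3]. Recently, Kasperski and Zieliński [12] excluded ratios below $(12+2\sqrt2)/(13+\sqrt2)\approx1.029$ under the Unique Games Conjecture. Worst-case expected regret has also been studied for Wasserstein balls, see e.g. [5], but we know of no earlier tight bound for a non-additive capacity on boxes.

This paper allows both kinds of imprecision. Our main result, Theorem 1, extends the guarantee of [20] for linear programming from additive capacities to all capacities with a nonempty credal set. It also shows that the ratio obtained is optimal for each fixed capacity, unless NP = RP. In the original model of [20], we sharpen the midpoint inequality and lower the ratio to $3/2$ for the selection problem.

Section 2 recalls the uncertainty models. Section 3 states the problem and the main result. Sections 4 and 5 give the algorithms and the matching lower bound, respectively. Section 6 turns to combinatorial problems, and Section 7 concludes.

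## 2 Belief functions and capacities

Let $[K]=\{1,\dots,K\}$. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator vector of $A$, and we put $p(A)=p^T\mathbf 1_A$. Inequalities between vectors are componentwise. All input data are rational.

A capacity on $[K]$ is a monotone set function $\mu$ with $\mu(\emptyset)=0$ and $\mu([K])=1$. Its credal set is the polytope
$$\mathcal M(\mu)=\{p\in\mathbb R^K_{\ge0}: p([K])=1,\ p(A)\ge\mu(A)\ \ \forall A\subseteq[K]\}.$$
We always assume that it is nonempty, and we denote its set of extreme points by $Ext(\mu)$. The upper expectation
$$\rho(v):=\max_{p\in\mathcal M(\mu)}p^Tv$$
is monotone and sublinear, and $\rho(v+t\mathbf 1)=\rho(v)+t$. The vacuous capacity vanishes on all proper subsets of $[K]$ and has $\rho(v)=\max_r v_r$.

The capacity is 2-monotone if $\mu(A\cup B)+\mu(A\cap B)\ge\mu(A)+\mu(B)$ for all $A,B$. In that case, the greedy algorithm finds an extreme point attaining $\rho(v)$ from $K$ values of $\mu$ [9,10]. Belief functions [18] are the capacities $\mu(A)=\sum_{B\subseteq A}m(B)$, where the mass function $m$ is a probability distribution on nonempty sets. They are 2-monotone and satisfy $\rho(v)=\sum_Bm(B)\max_{r\in B}v_r$ [9].

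## 3 Problem Formulation

The underlying problem is
$$\min\{c^Tx:x\in\mathcal X\},\tag{P}$$
where $\mathcal X\subseteq\mathbb R^n_{\ge0}$ is nonempty and compact. We call (P) a linear programming problem when $\mathcal X$ is given by an explicit system of linear inequalities, and a combinatorial problem when $\mathcal X\subseteq\{0,1\}^n$. Its optimal value is $val^*(c)$, and the regret of $x$ under $c$ is $R(x,c)=c^Tx-val^*(c)$.

### 3.1 The generalized minimax regret criterion for a capacity on boxes

We are given boxes $F_r=\times_{i=1}^n[l_i^r,u_i^r]$, $r\in[K]$, and a capacity $\mu$ on $[K]$. Let $R_r(x)=\max_{c\in F_r}R(x,c)$ and $\mathbf R(x)=(R_1(x),\dots,R_K(x))$. We study the problem
$$\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=\rho(\mathbf R(x))=\max_{p\in\mathcal M(\mu)}\sum_{r=1}^Kp_rR_r(x).\tag{BMR}$$
An $\alpha$-approximation is a point $x\in\mathcal X$ with $\Phi(x)\le\alpha\min_{\mathcal X}\Phi$.

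*Remark 1.* For additive $\mu$, (BMR) is the problem of [20, Section 5]. When the boxes are points, it is that of [20, Section 6]. When $\mu$ is a belief function, it is Yager's criterion for the focal sets $\bigcup_{r\in B}F_r$ with masses $m(B)$. Thus (BMR) covers all mass functions whose focal sets are finite unions of boxes.

### 3.2 The approximation threshold

A *list* is a finite sequence of pairs $(v^j,b^j)$, $j\in[N]$, of vectors in $\mathbb R^K$ with $0\le v^j\le b^j$ and $\rho(b^j)>0$. Its *value* is
$$\min_{v\in\operatorname{conv}\{v^1,\dots,v^N\}}\ \max_{j\in[N]}\ \frac{\rho(2b^j+v-v^j)}{\rho(b^j)}.\tag{1}$$
We define $\tau(\mu)$ as the supremum of the values of all lists. Informally, $b^j$ is a possible regret vector of an optimal solution, and $v^j$ is the part of it that can be computed efficiently.

**Theorem 1.** *Consider (BMR) for linear programming problems (P).*

*(i) A $\tau(\mu)$-approximation can be computed in time polynomial in the sizes of the instance and of $Ext(\mu)$. In particular, the time is polynomial for fixed $K$.*

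*(ii) Fix $\mu$ and $\alpha<\tau(\mu)$. Unless NP = RP, no deterministic polynomial-time algorithm computes an $\alpha$-approximation on all instances with capacity $\mu$.*

The two parts are proved in Sections 4 and 5. We first locate the threshold. Let $d\le K-1$ be the dimension of $\mathcal M(\mu)$, and let
$$\Delta=\max\{p(A)-q(A):p,q\in\mathcal M(\mu),\ A\subseteq[K]\}.$$

**Proposition 1.** *We have*
$$2+\frac\Delta4\ \le\ \tau(\mu)\ \le\ 3-\frac1{d+1}.$$
*Hence $\tau(\mu)=2$ if and only if $\mathcal M(\mu)$ is a singleton. Moreover, if $0<\eta\le1$ and $\mu(A)=(1-\eta)|A|/K$ for all $A\ne[K]$, then*
$$\tau(\mu)\ge2+\frac{\eta(1-1/k)}{\eta+(1-\eta)k/K}\qquad\forall k\in[K].\tag{2}$$
*In particular, the vacuous capacity has $\tau(\mu)=3-1/K$.*

*Proof.* Put $\kappa=d/(d+1)$ and suppose that some list has value above $2+\kappa$. Let $t_j=\rho(b^j)$. By sublinearity, for every $v$ in the convex hull of the $v^j$ there is a pair $(j,q)\in[N]\times Ext(\mu)$ with $q^T(v-v^j)>\kappa t_j$. Number all such pairs $(j,q)$ and write $q^i,v^i,t_i$ for the data of the $i$-th one. The minimax theorem gives a probability vector $\pi$ such that, with $\bar q=\sum_i\pi_iq^i$,
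$$\bar q^Tv^k>\sum_i\pi_i\big((q^i)^Tv^i+\kappa t_i\big)\qquad\forall k.\tag{3}$$
Minimize the right-hand side subject to $\pi\ge0$ and $\sum_i\pi_iq^i=\bar q$. These equations imply $\sum_i\pi_i=1$ and have rank at most $d+1$. Taking a basic optimal solution, we may assume that $\pi$ has $D\le d+1$ positive entries.

Let $T=\sum_i\pi_it_i>0$. Since $(q^i)^Tv^k\le t_k$ for all $i$, the left-hand side of (3) is at most $\pi_k(q^k)^Tv^k+(1-\pi_k)t_k$. Hence $(1-\pi_k)t_k>\kappa T$ for all $k$, which forces $D\ge2$. Jensen's inequality now gives
$$T>\kappa T\sum_k\frac{\pi_k}{1-\pi_k}\ge\kappa T\frac D{D-1}\ge T.$$
This contradiction proves the upper bound.

For the lower bound, let $p,q,A$ attain $\Delta$ and put $s=(p(A)+q(A))/2$. Take $b^1=b^2=\mathbf 1$, $v^1=s\mathbf 1_{[K]\setminus A}$ and $v^2=(1-s)\mathbf 1_A$. For a convex combination $v=\lambda_1v^1+\lambda_2v^2$, we have $p^T(v-v^1)=\lambda_2\Delta/2$ and $q^T(v-v^2)=\lambda_1\Delta/2$. One of these is at least $\Delta/4$.

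For (2), take $b^j=\mathbf 1_{[k]}$ and $v^j=\mathbf 1_{[k]}-e_j$ for $j\in[k]$, so that $\rho(b^j)=\eta+(1-\eta)k/K$. Given a convex combination $v=\sum_j\lambda_jv^j$, choose $j$ with $\lambda_j\le1/k$. The vector $q=\frac{1-\eta}K\mathbf 1+\eta e_j$ belongs to $\mathcal M(\mu)$, and $q^T(2b^j+v-v^j)=2\rho(b^j)+\eta(1-\lambda_j)$. The vacuous case follows from $\eta=1$, $k=K$ and the upper bound. □

*Remark 2.* Taking $k=\lceil\sqrt K\rceil$ in (2) shows that any fixed contamination $\eta>0$ of the uniform distribution drives the threshold to 3 as $K$ grows.

## 4 When (P) is a linear programming problem

Since $R_r$ is hard to evaluate, we work with a computable lower bound. Let $c^r$ be the midpoint of $F_r$, and define
$$\underline R_r(x):=\min_{c\in F_r}R(x,c),\qquad L_r(x):=2R(x,c^r)-\underline R_r(x).$$
We write $\mathbf L=(L_1,\dots,L_K)$. The next lemma refines the comparison argument of [7,20] and holds for every compact $\mathcal X$.

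**Lemma 1.** *For all $x,x'\in\mathcal X$, we have $0\le\mathbf L(x)\le\mathbf R(x)$ and*
$$R_r(x)+\underline R_r(x)\le2R_r(x')+2(c^r)^T(x-x')\quad\forall r,\tag{4}$$
$$\mathbf R(x)\le2\mathbf R(x')+\mathbf L(x)-\mathbf L(x').\tag{5}$$

*Proof.* Clearly $L_r(x)\ge R(x,c^r)\ge0$. For $c\in F_r$, let $\tilde c=2c^r-c\in F_r$. If $c$ attains $\underline R_r(x)$, the convexity of $R(x,\cdot)$ gives
$$2R(x,c^r)\le R(x,c)+R(x,\tilde c)\le\underline R_r(x)+R_r(x).$$
Thus $L_r(x)\le R_r(x)$. If instead $c$ attains $R_r(x)$, then
$$R_r(x)+\underline R_r(x)\le R(x,c)+R(x,\tilde c)=R(x',c)+R(x',\tilde c)+2(c^r)^T(x-x'),$$
which gives (4). Finally, $(c^r)^T(x-x')=R(x,c^r)-R(x',c^r)$ and $2R(x',c^r)\ge L_r(x')$, so (4) implies (5). □

*Remark 3.* Let $\mathcal M(\mu)=\{p\}$, and let $y$ solve (P) under $\sum_rp_rc^r$. Averaging (4) yields
$$\Phi(y)+\sum_rp_r\underline R_r(y)\le2\min_{\mathcal X}\Phi.$$
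This is [20, Proposition 2] with an additional nonnegative term on the left.

For the rest of this section, $\mathcal X$ is a polytope. Applying the minimax theorem to $\underline R_r(x)=\min_{c\in F_r}\max_{y\in\mathcal X}c^T(x-y)$ gives
$$L_r(x)=\min_{y\in\mathcal X}\Big\{(c^r)^T(x+y)+\sum_{i=1}^n\frac{u^r_i-l^r_i}2|x_i-y_i|\Big\}-2val^*(c^r).\tag{6}$$
Let $H$ be twice the product of $\max_{x\in\mathcal X}\mathbf 1^Tx$ and the largest absolute value of an interval endpoint. Then $\mathbf R(x)\le H\mathbf 1$ on $\mathcal X$. By (6), the set
$$W=\{(x,v):x\in\mathcal X,\ \mathbf L(x)\le v\le H\mathbf 1\}$$
is a polytope with a linear description of polynomial size, using auxiliary variables. The same holds for its projection $V$ onto the coordinates $v$.

*Proof (of Theorem 1(i)).* Let $Z=\{(v',b,t):v'\in V,\ v'\le b,\ \rho(b)\le t\}$, and consider the program
$$\begin{aligned}&\min\ \alpha\\&q^T(2b+v-v')\le\alpha t\qquad\forall q\in Ext(\mu),\ \forall(v',b,t)\in Z\\&(x,v)\in W,\quad\alpha\ge0.\end{aligned}\tag{7}$$

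We first show that (7) is feasible with $\alpha=\tau(\mu)$. For $v'\in V$ and $b\ge v'$ with $\rho(b)>0$, the condition
$$\rho(2b+v-v')\le\tau(\mu)\rho(b)$$
defines a closed set of points $v\in V$. Finitely many such pairs $(v',b)$ form a list. By (1) and the convexity of $V$, their sets have a common point. Since $V$ is compact, some $v\in V$ satisfies all these conditions. It also satisfies those with $\rho(b)=0$, as one sees by using $b+\varepsilon\mathbf 1$ and letting $\varepsilon\to0$. This proves feasibility.

Next, we solve (7). The set $Z$ is a projection of an explicit nonempty polyhedron $\{z:Gz\le h\}$. For a given $q$, the constraints in (7) have the form
$$\sup\{(f_q-\alpha g)^Tz:Gz\le h\}\le-q^Tv,$$
where $f_q$ and $g$ are constant vectors. By duality, this holds if and only if some $\omega_q\ge0$ satisfies $G^T\omega_q=f_q-\alpha g$ and $h^T\omega_q\le-q^Tv$. These conditions are linear in $(\alpha,v,\omega_q)$. Hence (7) is a linear program of size polynomial in the instance and $Ext(\mu)$.

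Let $(\alpha,x,v)$ be optimal for (7), and let $x^*$ be optimal for (BMR). By Lemma 1, $(\mathbf L(x^*),\mathbf R(x^*),\Phi(x^*))\in Z$. Therefore (5) gives
$$\Phi(x)\le\rho\big(2\mathbf R(x^*)+v-\mathbf L(x^*)\big)\le\alpha\Phi(x^*)\le\tau(\mu)\Phi(x^*).\qquad\square$$

For large $K$, listing $Ext(\mu)$ may be too expensive. As in [20], we then assume that an oracle returns the values of $\mu$, and we count their maximum encoding length in the input size.

**Proposition 2.** *Let (P) be a linear programming problem and let $\mu$ be 2-monotone, with $K$ part of the input. A minimizer $x$ of $\rho(\mathbf L(\cdot))$ over $\mathcal X$ can be computed in polynomial time, and it is a 3-approximation. It is a 2-approximation if $\mu$ is additive, and it is optimal if the boxes are points. Unless NP = RP, no deterministic polynomial-time algorithm has a constant ratio below 3 for all 2-monotone capacities.*

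*Proof.* Minimize $t$ subject to $(x,v)\in W$ and $t\ge q^Tv$ for all $q\in Ext(\mu)$. As in [20, Proposition 3], the greedy algorithm separates the latter constraints, so the ellipsoid method [10] applies.

If $x^*$ is optimal for (BMR), then $\rho(\mathbf L(x))\le\rho(\mathbf L(x^*))\le\Phi(x^*)$. By (5) and $\mathbf L(x^*)\ge0$,
$$\Phi(x)\le2\Phi(x^*)+\rho\big(\mathbf L(x)-\mathbf L(x^*)\big)\le3\Phi(x^*).$$
For additive $\mu$, the function $\rho$ is linear, so $\rho(\mathbf L(x)-\mathbf L(x^*))\le0$. If the boxes are points, then $\mathbf L=\mathbf R$. The last statement follows from Theorem 1(ii) and Proposition 1, applied to vacuous capacities. □

For linear programming, this single algorithm thus recovers Propositions 2 and 3 of [20]. By Remark 1, it also has the best constant ratio for Yager's criterion when focal sets are finite unions of boxes, unless NP = RP.

## 5 Below the threshold

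The proof of Theorem 1(ii) relies on two known results.

A *Label Cover* instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma_1$ and $\Sigma_2$ for its left and right vertices, and maps $f_e:\Sigma_1\to\Sigma_2$, $e\in E$. A labeling satisfies $e=(u,w)$ if $f_e$ sends the label of $u$ to that of $w$.

**Fact 1** ([1,17]). *For each fixed $\delta>0$, there is a polynomial-time reduction from CNF formulas $\varphi$ to Label Cover instances with alphabets of constant size, with the following properties. If $\varphi$ is unsatisfiable, no labeling satisfies more than $\delta^2|E|$ edges. There is a polynomial-time map sending $\varphi$ and any satisfying assignment to a labeling that satisfies all edges.*

The last property holds because the proofs in the PCP theorem are efficiently computable from witnesses (see [16] for an explicit statement). The clause-variable game and its parallel repetition preserve this.

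**Fact 2** ([19]). *If a polynomial-time algorithm decides satisfiability for all CNF formulas having at most one satisfying assignment, then NP = RP.*

### 5.1 A polytope for a formula

Maximizing a norm over a polytope is known to be hard to approximate [6]. We need an additional property: for a uniquely satisfiable formula, a hidden point must be a good center of the polytope. The construction uses the long code [4].

For vectors indexed by a finite set $I$, we use the normalized quantities
$$\|y\|=\frac1{|I|}\sum_{i\in I}|y_i|,\qquad\langle y,y'\rangle=\frac1{|I|}\sum_{i\in I}y_iy'_i.$$

**Lemma 2.** *Fix $\delta>0$. From a CNF formula $\varphi$, one can construct in polynomial time sets $I\subseteq J$ and a linear description, with bounded auxiliary variables, of a nonempty polytope $Y(\varphi)$ of triples $(\theta,y,\xi)\in[0,1]\times[-1,1]^I\times\mathbb R^J$. Writing*
$$\beta=2\sum_{i\in J}|\xi_i|-(2|J|-1)\theta,$$
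*this polytope has the following properties.*

*(a) Each of its points satisfies $|\xi_i|\le\theta$ for all $i$, and hence $\beta\le\theta$. Moreover, $(0,y,0)\in Y(\varphi)$.*

*(b) If $\varphi$ is unsatisfiable, each of its points satisfies $\|y\|\le\delta$ and $\beta\le0$.*

*(c) If $\varphi$ has exactly one satisfying assignment, it contains a point $(1,y^*,\xi^*)$ with all entries in $\{-1,1\}$, and each of its points satisfies $\beta\le1-\|y-y^*\|$.*

*Proof.* Take the instance of Fact 1 and let $I=E\times\{-1,1\}^{\Sigma_2}$. Assign to each left vertex $u$ a probability vector $p_u$ on $\Sigma_1$. For a right vertex $w$, let $\bar p_w$ be the average, over the edges $e=(u,w)$, of the image of $p_u$ under $f_e$. Define the linear map
$$y(p)_{e,\sigma}=\sigma^T\bar p_{w(e)},$$
where $w(e)$ is the right endpoint of $e$. Let $Q\subseteq[-1,1]^I$ be the set of all vectors $y(p)$. Averaging over $\sigma$ gives
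$$\langle y(p),y(p')\rangle=\frac1{|E|}\sum_{e\in E}\bar p_{w(e)}^{\,T}\bar p'_{w(e)}\ge0.\tag{8}$$
For $p'=p$, this is the expected fraction of satisfied edges when labels are drawn independently from the $p_u$ and the $\bar p_w$. Thus, if $\varphi$ is unsatisfiable, $\|y\|\le\langle y,y\rangle^{1/2}\le\delta$ on $Q$.

For a satisfying assignment $z$, the labeling of Fact 1 makes every $\bar p_{w(e)}$ a unit vector. It therefore gives a point $y^z\in Q\cap\{-1,1\}^I$, computable in polynomial time. The Cook–Levin construction then yields a CNF formula $\psi$ on variables $J\supseteq I$ whose satisfying assignments, written as $\pm1$ vectors and restricted to $I$, are exactly the points $y^z$. We may assume that no clause repeats a variable.

Define $Y(\varphi)$ by
$$0\le\theta\le1,\qquad|\xi_i|\le\theta\ \ \forall i\in J,\qquad y\in Q,\qquad y-\xi_I\in(1-\theta)Q,$$
$$\sum_{i\in C}(\theta\pm\xi_i)\ge2\theta\qquad\text{for each clause }C\text{ of }\psi,\tag{9}$$
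where each sign is that of the literal. Membership in $(1-\theta)Q$ is expressed linearly by nonnegative vectors $p'_u$ of total mass $1-\theta$. All triples $(0,y,0)$ with $y\in Q$ are feasible, so $Y(\varphi)$ is nonempty and (a) holds.

In case (c), let $\xi^*$ satisfy $\psi$ and put $y^*=\xi^*_I$. Then $(1,y^*,\xi^*)$ is feasible, and $1-\|y-y^*\|=\langle y,y^*\rangle$ for all $y\in[-1,1]^I$.

It remains to bound $\beta$. If $\theta=0$, then $\beta=0$, and both bounds hold, using (8). Otherwise, put $\hat\xi=\xi/\theta$ and $s=\sum_{i\in J}(1-|\hat\xi_i|)$, so that $\beta=\theta(1-2s)$. If $s<1$, the sign vector of $\hat\xi$ satisfies $\psi$, because a violated clause would make the left-hand side of (9) at most $\theta s$.

In case (b), it follows that $s\ge1$, so $\beta\le0$. In case (c), if $s<1$, then $\hat\xi_I$ has sign vector $y^*$ and $\langle\hat\xi_I,y^*\rangle\ge1-s$. If $s\ge1$, then $\langle\hat\xi_I,y^*\rangle\ge-1\ge1-2s$. Either way,
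$$\beta\le\langle\xi_I,y^*\rangle\le\langle y,y^*\rangle,$$
where the last step uses $y-\xi_I\in(1-\theta)Q$ and (8). □

### 5.2 The reduction

Suppose that a deterministic polynomial-time algorithm has ratio $\alpha<\tau(\mu)$. We may take $\alpha\ge1$ rational. By continuity and scaling, there is a rational list of value above $\alpha$ with all $b^j\le\mathbf 1$. By compactness, there is a rational $\gamma>0$ such that every $v\in\operatorname{conv}\{v^j\}$ admits an index $j$ with
$$\rho(2b^j+v-v^j)\ge\alpha\rho(b^j)+\gamma.\tag{10}$$
Repeat each pair $h\ge\max\{2,4/\gamma\}$ times, and let $N$ be the length of the new list. For every probability vector $\lambda$ on $[N]$, some $j$ then satisfies both $\lambda_j\le1/h$ and (10) with $v=\sum_k\lambda_kv^k$. Finally, choose a rational $\delta>0$ with $(2\alpha N+1)\delta<\gamma/2$. All these data are constants depending only on $\mu$ and $\alpha$.

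Given formulas $\varphi_1,\dots,\varphi_N$, we call an index $j$ *isolated* if $\varphi_j$ has exactly one satisfying assignment and all the other formulas are unsatisfiable.

**Lemma 3.** *Under the above supposition, given $\varphi_1,\dots,\varphi_N$, one can in polynomial time either conclude that one of them is satisfiable or find an index that is not isolated.*

*Proof.* Let $\mathcal X$ consist of a probability vector $\lambda$ on $[N]$ and blocks $(\theta_k,y^k,\xi^k)\in Y(\varphi_k)$ with $\theta_k\le\lambda_k$, together with their auxiliary variables. A translation, which does not change regrets, makes all variables nonnegative. We keep the untranslated notation.

Let $I_k,J_k$ be the index sets of block $k$, and put $a^k=b^k-v^k\ge0$. The box $F_r$ gives cost 0 to the auxiliary variables and the following costs to the others.

| Variable | Cost in $F_r$ |
|---|---|
| $\lambda_k$ | $[0,\ v^k_r]$ |
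| $y^k_i$ | $[-a^k_r/\lvert I_k\rvert,\ a^k_r/\lvert I_k\rvert]$ |
| $\xi^k_i$ | $[-2b^k_r,\ 2b^k_r]$ |
| $\theta_k$ | exactly $(2\lvert J_k\rvert-1)b^k_r$ |

Then $R_r(x)=\max_{x'\in\mathcal X}\sum_kT^k_r(x,x')$, where
$$T^k_r(x,x')=v^k_r(\lambda_k-\lambda'_k)^++a^k_r\|y^k-y'^k\|+b^k_r\Big((2|J_k|-1)(\theta_k-\theta'_k)+2\sum_{i\in J_k}|\xi^k_i-\xi'^k_i|\Big).$$

Let $x$ be the output of the algorithm on this instance. If $\|y^k\|>\delta$ for some $k$, then $\varphi_k$ is satisfiable by Lemma 2(b). Otherwise, put $v=\sum_k\lambda_kv^k$ and return an index $j$ satisfying $\lambda_j\le1/h$ and (10). Assume for a contradiction that $j$ is isolated, and take $(1,y^*,\xi^*)\in Y(\varphi_j)$ from Lemma 2(c).

We first bound the optimum. Let $x^\circ$ have weight vector $e_j$, block $j$ equal to $(0,y^*,0)$, and block $k$ equal to $(0,y^k,0)$ for $k\ne j$. It is feasible by Lemma 2(a). Take any $x'\in\mathcal X$, and let $\beta'_k$ be the value of $\beta$ on its block $k$. For $k\ne j$, Lemma 2(b) gives
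$$T^k_r(x^\circ,x')=a^k_r\|y^k-y'^k\|+b^k_r\beta'_k\le2\delta.$$
For block $j$, we use $b^j=v^j+a^j$, the inequalities $\beta'_j\le\theta'_j\le\lambda'_j$, and Lemma 2(c):
$$T^j_r(x^\circ,x')=v^j_r(1-\lambda'_j+\beta'_j)+a^j_r\big(\|y^*-y'^j\|+\beta'_j\big)\le b^j_r.$$
Hence $\mathbf R(x^\circ)\le b^j+2N\delta\mathbf 1$, and so
$$\Phi(x)\le\alpha\Phi(x^\circ)\le\alpha\rho(b^j)+2\alpha N\delta.\tag{11}$$

We now bound $\Phi(x)$ from below. Let $x'$ be obtained from $x^\circ$ by replacing block $j$ with $(1,y^*,\xi^*)$. For $k\ne j$, we have $T^k_r(x,x')\ge\lambda_kv^k_r$. Since $\|y^j-y^*\|\ge1-\delta$ and $|\xi^j_i-\xi^*_i|\ge1-\theta_j$, we also have
$$T^j_r(x,x')\ge a^j_r(1-\delta)+b^j_r(1-\theta_j).$$
Summing and using $\theta_j\le\lambda_j\le1/h$, we get
$$\mathbf R(x)\ge2b^j+v-v^j-(2/h+\delta)\mathbf 1.$$
By (10), $\Phi(x)\ge\alpha\rho(b^j)+\gamma/2-\delta$. This contradicts (11) and the choice of $\delta$. □

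The last step is a pruning argument of the kind used for membership comparable sets [14].

*Proof (of Theorem 1(ii)).* Let $\varphi$ have at most one satisfying assignment. Process its variables in order, maintaining a set of fewer than $N$ distinct assignments to the variables processed so far. Initially, the set contains only the empty assignment.

At each step, extend every member in both ways. While there are at least $N$ members, apply Lemma 3 to the restrictions of $\varphi$ by $N$ of them. If one restriction is found to be satisfiable, accept. Otherwise, delete the member whose index is returned.

A prefix of the unique satisfying assignment is isolated whenever it is among the $N$ chosen members, so it is never deleted. After the last variable, accept if and only if some remaining assignment satisfies $\varphi$. This decides satisfiability in polynomial time, and Fact 2 gives NP = RP. □

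*Remark 4.* Negative costs are not essential. For each variable $x_i$, add a variable equal to $M-x_i$ with a fixed cost $M'$, and shift the intervals of $x_i$ by $M'$. For large $M$ and $M'$, all variables and costs are nonnegative, and the regrets are unchanged.

## 6 When (P) is a combinatorial problem

Theorem 1 concerns general polytopes. For 0-1 problems, each $R_r$ can be approximated on the whole feasible set by an affine function, which sometimes gives better ratios. Recall that the *selection problem* has $\mathcal X=\{x\in\{0,1\}^n:\mathbf 1^Tx=k\}$.

**Proposition 3.** *Let (P) be a combinatorial problem solvable in polynomial time for every cost vector. For each $r$, one can compute in polynomial time an affine function $S_r$ with $R_r\le S_r\le2R_r$ on $\mathcal X$. For the selection problem, the factor 2 can be replaced by $3/2$.*

*Proof.* We drop the index $r$ from the endpoints. Let
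$$D(x,y)=\sum_i\big(u_ix_i(1-y_i)-l_i(1-x_i)y_i\big).$$
This function is affine in each argument. On 0-1 vectors, it equals $\max_{c\in F_r}c^T(x-y)$ and hence satisfies the triangle inequality. Mastin, Jaillet and Chin [13] showed that
$$\zeta=\min_{z\in\operatorname{conv}\mathcal X}\max_{y\in\mathcal X}D(z,y)$$
and a minimizer $z$ are computable in polynomial time. Put $S_r(x)=\zeta+D(x,z)$. Both terms are at most $R_r(x)$. Averaging the triangle inequality over a convex decomposition of $z$ gives $D(x,y)\le D(x,z)+D(z,y)\le S_r(x)$ for all $y\in\mathcal X$. Thus $R_r\le S_r\le2R_r$.

Now consider the selection problem. A worst scenario for $x$ takes $c_i=u_i$ if $x_i=1$ and $c_i=l_i$ otherwise. For a level $t$, let
$$A=\{i:u_i\le t\},\qquad B=\{i:l_i\le t<u_i\},\qquad C=\{i:l_i>t\},$$
and put $s=|A|+|B|-k$. In this scenario, $x$ has $x(B)+x(C)$ items of cost above $t$. A cheapest selection has $(x(B)-s)^+$ such items, the least possible number. Therefore
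$$R_r(x)=\int_{\min_il_i}^{\max_iu_i}g_t(x)\,dt,\qquad g_t(x)=x(C)+\min\{x(B),s\}\ge0.$$
The sets $A,B,C$ change at no more than $2n$ levels, so it suffices to approximate each $g_t$.

If $s\le0$ or $s\ge|B|$, then $g_t$ is already affine. Otherwise, let $s'=|B|-s=k-|A|>0$ and $\sigma=s^2/(s^2+s'^2)$, and define
$$\hat g_t(x)=x(C)+s+\sigma(x(B)-s)\ge g_t(x).$$
We use $ss'/(s^2+s'^2)\le1/2$. If $x(B)\le s$, then $\hat g_t(x)-g_t(x)\le(1-\sigma)s\le s'/2$, while $g_t(x)=k-x(A)\ge s'$. If $x(B)\ge s$, then $\hat g_t(x)-g_t(x)\le\sigma s'\le s/2$, while $g_t(x)\ge s$. Hence $\hat g_t\le\frac32g_t$, and we take $S_r=\int\hat g_t\,dt$. □

**Corollary 1.** *(BMR) admits polynomial-time algorithms with the following ratios:*

*(i) $3/2$ for the selection problem, when $\mu$ is additive and $K$ is arbitrary;*

*(ii) $2+\varepsilon$, for any $\varepsilon>0$, for the shortest path problem in acyclic digraphs, when $K$ is fixed and $\mu$ is arbitrary.*

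*Proof.* For (i), let $\mathcal M(\mu)=\{p\}$ and minimize the affine function $\sum_rp_rS_r$.

For (ii), reduced costs express each $S_r$ as a nonnegative constant plus a path length with nonnegative arc lengths. For a fixed number of such lengths, one can compute in polynomial time a set of paths such that every path is matched by one of them within a factor $1+\varepsilon/2$ in all lengths [15]. Return the member that minimizes $\rho(S_1,\dots,S_K)$. The ratio follows from Proposition 3, since $\rho$ is monotone and positively homogeneous. □

*Remark 5.* Part (i) lies within the model of [20, Proposition 2]. There, the midpoint method can attain the ratio 2 for selection: take $k=1$ and the intervals $[0,2],[0,2],[1,1]$.

The problem in (i) is polynomial for $K=1$ [2] but NP-hard in general. Indeed, take a graph on $2k$ vertices. For each edge, give its endpoints the interval $[0,1]$, and give cost 0 to half of the other vertices and cost 1 to the rest. Add a second box with these halves exchanged. By the formula for $g_t$, the two regrets sum to $k+1$ if $x$ cuts the edge and to $k$ otherwise. With equal masses, we obtain the NP-hard minimum bisection problem [8].

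## 7 Conclusion

For linear programming with a fixed capacity on boxes, the best deterministic polynomial-time ratio for the generalized minimax regret is $\tau(\mu)$, unless NP = RP. Under this assumption, the factor 2 is attainable only when the credal set is a singleton, and 3 is the best constant over all 2-monotone capacities. For two combinatorial problems, affine bounds on the maximum regret give the ratios $3/2$ and $2+\varepsilon$ under the restrictions of Corollary 1. It remains open whether P ≠ NP suffices for Theorem 1(ii), whether $\tau(\mu)$ has a closed form in general, and whether $3/2$ is the best ratio for selection.
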